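# Almost-Sure Limits on Uniqueness of DOA Estimation With a Vector Sensor Array of Arbitrary Geometry

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask how many narrowband, fully polarized sources can be identified, for almost all source parameters, from the noise-free output of $M$ identical six-component vector sensors at arbitrary distinct positions. We first show that the classical generic uniqueness bound for the CANDECOMP/PARAFAC (CP) model with one full column rank loading matrix survives any analytic coupling of the other two loadings, provided that their Kronecker products span the whole space. For $M\ge3$ and $K$ noncoherent sources, the CP decomposition of the array data is therefore almost surely unique if $K\le5(M-1)$, and almost surely nonunique otherwise. When the positions are known and the signal matrix is generic of rank $\rho$, the sources are almost surely identifiable if $K(\rho+2)<6M\rho$, and their directions-of-arrival (DOAs) are almost surely ambiguous if $K(\rho+2)>6M\rho$. The almost-sure limit for known positions is exactly $6M-3$ for noncoherent sources, and is $2M-1$ or $2M$ for fully coherent sources.

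*Index Terms*—CANDECOMP/PARAFAC, coherent sources, generic identifiability, polarization, vector sensor arrays.

## I. INTRODUCTION

An electromagnetic vector sensor records all six field components at one point [1]. The output of $M$ identical sensors of this kind follows a CP model, whose uniqueness yields the DOAs without any knowledge of the sensor positions. Guo, Miron, Brie, Zhu, and Liao [2] used a uniqueness condition, also found by Stegeman [3], to certify at most $M+4$ noncoherent sources. For fully coherent sources on an equally spaced linear array, their analysis of polarization smoothing [4] certifies at most $\min(6,M-1)$. No guarantee covering every configuration can go beyond $3M$, because any $3M+1$ directions have linearly dependent steering vectors for suitable polarizations [5]. The conclusion of [2] asks what can be gained by requiring uniqueness only almost surely.

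The existing almost-sure results do not settle this question. Wax and Ziskind [6] treat scalar arrays with fixed DOAs and random signals, under an independence assumption on the steering vectors that vector sensor arrays violate. Hochwald and Nehorai [7] give necessary conditions by counting parameters. The rank test of [8], [9], proposed for this purpose in [2], needs $K(K-1)\le15M(M-1)$, so it cannot go beyond about $3.87M$ sources.

For *unstructured* generic loadings with $I,J\ge3$ rows and a full column rank third factor, CP is unique up to $(I-1)(J-1)$ terms [10]–[12]. The loadings of an array, however, form a null set, on which this theorem is silent. The trisecant lemma [13] and its applications [14], [15], as well as the Vandermonde results of [16], impose the same structure on the true and the competing solutions. Even in that setting, a trisecant count with complex angles stops at $6M-4$ sources and requires a full column rank signal matrix.

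This paper proves a trisecant-type theorem in which only the true solution is structured. It gives the exact almost-sure limit of the CP approach of [2] for noncoherent sources, whatever the geometry. We then let the positions be known and the signal rank be arbitrary, and show that the strict parameter count is sufficient. Collinear arrays and spacings above half a wavelength are included.

Section II describes the model. Section III contains the results on structured CP decompositions, and Section IV applies them to DOA estimation. Section V concludes, and the longer proofs are in the appendices.

## II. SYSTEM MODEL

The sensors are at distinct points $\mathbf r_1,\dots,\mathbf r_M\in\mathbb R^3$, in units where the wavelength is $2\pi$. A source with unit direction $\mathbf u$ has steering vector $\mathbf d=\mathbf a(\mathbf u)\otimes\mathbf b$, where $a_m(\mathbf u)=\exp(j\mathbf r_m^T\mathbf u)$. Following [1], [2], $\mathbf b$ stacks
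$$\mathbf E=g_1\mathbf e_1+g_2\mathbf e_2,\qquad \mathbf H=g_1\mathbf e_2-g_2\mathbf e_1 .$$
The nonzero pair $(g_1,g_2)\in\mathbb C^2$ is the polarization. For azimuth $\phi$ and elevation $\psi$,
$$\mathbf e_1=[-\sin\phi,\cos\phi,0]^T,\qquad \mathbf e_2=[-\cos\phi\sin\psi,-\sin\phi\sin\psi,\cos\psi]^T.$$

We separate the two circular polarizations in the classical way. With $\mathbf n=\mathbf e_1+j\mathbf e_2$, we have $\mathbf E+j\mathbf H=(g_1-jg_2)\mathbf n$ and $\mathbf E-j\mathbf H=(g_1+jg_2)\bar{\mathbf n}$. Put
$$z=\xi+j\eta=\frac{e^{j\phi}\cos\psi}{1+\sin\psi},\qquad \mathbf v(z)=[1,z,z^2]^T,\qquad \mathbf v(\infty)=[0,0,1]^T.$$
Then $[n_1-jn_2,\,-n_3,\,-n_1-jn_2]^T$ is a nonzero multiple of $\mathbf v(z)$. After a fixed change of basis of $\mathbb C^6$, the vector $\mathbf b$ thus has upper half $p_+\mathbf v(z)$ and lower half $p_-\mathbf v(\bar z)$, where $(p_+,p_-)$ is any nonzero pair. In particular, $\mathbf b$ determines the DOA.

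Unless $z=\infty$ or $p_-=0$, the steering vector is proportional to
$$\mathbf d(z,p)=\mathbf a(\mathbf u(z,\bar z))\otimes\mathbf b(z,\bar z,p),\tag{1}$$
where
$$\mathbf b(z,w,p)=\begin{bmatrix}p\,\mathbf v(z)\\ \mathbf v(w)\end{bmatrix},\qquad \mathbf u(z,w)=\frac{[z+w,\,-j(z-w),\,1-zw]^T}{1+zw}.$$
The steering vectors with direction $z$, together with $\mathbf 0$, form a two-dimensional complex subspace $\mathcal U(z)$.

With $K$ sources and $N$ snapshots, the noise-free data are
$$\mathbf Y=[\mathbf d_1,\dots,\mathbf d_K]\mathbf S^T=(\mathbf A\odot\mathbf B)\mathbf S^T,\tag{2}$$
where $\mathbf S$ is $N\times K$ and $\odot$ is the Khatri–Rao product. "Almost surely" (a.s.) means outside a Lebesgue null set of the true parameters. Competing solutions are never assumed to be generic. We use three standard facts.

*F1)* A nonzero real-analytic function on a connected open set has a null zero set. Hence analytic vectors that are independent at one point are a.s. independent. Also, a holomorphic function of $(z,w)$ that vanishes for $w=\bar z$ vanishes identically.

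*F2)* If the values of an analytic map on a connected open set span a space $\mathcal W$, then adding $n$ of its values to a fixed subspace $\mathcal L\subset\mathcal W$ a.s. gives dimension $\min(\dim\mathcal L+n,\dim\mathcal W)$. This follows from F1 by adding one vector at a time.

*F3)* The functions $\exp(j\sum_k\boldsymbol\chi_k^T\mathbf u(z_k,w_k))$, for distinct real tuples $(\boldsymbol\chi_k)$, are linearly independent over the rational functions. Indeed, normalize a shortest relation as $1+\sum R_ie^{f_i}=0$. Its partial derivatives are shorter relations, so every $R_ie^{f_i}$ is constant. This is impossible for a nonconstant rational $f_i$.

By F1 and F3, each of the families $\mathbf a\otimes\mathbf v(z)$ and $\mathbf a\otimes\mathbf v(\bar z)$ spans $\mathbb C^{3M}$, and the vectors (1) span $\mathbb C^{6M}$. Applying F2 to each half gives
$$\dim\big(\mathcal U(z_1)+\dots+\mathcal U(z_n)\big)=\min(2n,6M)\quad\text{a.s.}\tag{3}$$

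## III. UNIQUENESS OF THE THREE-WAY CP DECOMPOSITION WITH STRUCTURED LOADINGS

Consider $(\mathbf A\odot\mathbf B)\mathbf C^T$ with $\mathbf C$ of full column rank $K$. Uniqueness is understood among all complex CP decompositions, up to permutation and scaling. Call a linear combination *nontrivial* if at least two of its coefficients are nonzero. Jiang and Sidiropoulos [8] proved the following criterion.

> For nonzero loading vectors, uniqueness holds exactly when no nontrivial combination of the columns of $\mathbf A\odot\mathbf B$ is a Kronecker product of two vectors, zero included.

The next lemma excludes combinations with many terms.

**Lemma 1:** Let $\mathbf x$ be a smooth map from an open set $\Omega\subset\mathbb R^l$ to a complex vector space. Let $\mathcal Y$ be a subset of that space, invariant under complex scaling and of Hausdorff dimension at most $2e$. Suppose that
$$\Phi(\boldsymbol\theta,\mathbf c)=\sum_{k=1}^nc_k\mathbf x(\theta_k)$$
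has a differential of real rank at least $2(n+e)$ on $G\times(\mathbb C\setminus\{0\})^n$, where $G\subset\Omega^n$ is open. Then, for almost all $\boldsymbol\theta\in G$, no such combination with all $c_k\neq0$ lies in $\mathcal Y$.

*Proof:* See Appendix A. □

Now let $\mathbf a(\theta)$ and $\mathbf b(\theta)$ be real-analytic on a connected open set $\Omega\subset\mathbb R^l$, with values spanning $\mathbb C^I$ and $\mathbb C^J$, where $I,J\ge2$. The columns of $\mathbf A\odot\mathbf B$ are $\mathbf x(\theta_k)=\mathbf a(\theta_k)\otimes\mathbf b(\theta_k)$. Let $\mathcal W$ be the span of all values of $\mathbf x$, and let $\delta=\dim\mathcal W$.

**Theorem 1:** Let $\mathcal Y\subset\mathcal W$ be a complex algebraic cone of dimension $e$ that consists of Kronecker products. If
$$K\le\max(\delta-e,\;I+J-2),$$
then a.s. no nontrivial combination of $\mathbf x(\theta_1),\dots,\mathbf x(\theta_K)$ lies in $\mathcal Y$.

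*Proof:* See Appendix B. □

The proof joins two arguments. A rank inequality of the kind used in [2], [3] handles up to $I+J-2$ terms, and Lemma 1 applies from $I+J-1$ terms onward.

**Corollary 1:** Let $\mathbf C$ have full column rank.

1. Let $e$ be the dimension of the cone of all Kronecker products in $\mathcal W$. The decomposition is a.s. unique if $K\le\delta-e$, and it is never unique if $K\ge\delta-e+2$.
2. If $\mathcal W=\mathbb C^{IJ}$, the decomposition is a.s. unique when
$$K\le\max\{(I-1)(J-1),\;I+J-2\},\tag{4}$$
and a.s. nonunique otherwise.

*Proof:* Uniqueness follows from Theorem 1 and the criterion of [8], with $e=I+J-1$ in part 2. If $K\ge\delta-e+2$, then either the columns are dependent or their span meets the cone in dimension at least two. Both cases give nonuniqueness. This proves part 1, and also part 2 when $\min(I,J)=2$.

For $I,J\ge3$ it suffices to find a nontrivial Kronecker combination when $K=(I-1)(J-1)+1$. The projective variety of Kronecker products has codimension $K-1$ and degree
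$$\binom{I+J-2}{I-1}=\sum_i\binom{I-1}{i}\binom{J-1}{i}>K.$$
The tangent space of its cone at $\mathbf x(\theta_k)$ has dimension $I+J-1$. By F2, the other $K-1$ columns a.s. complete that space to $\mathbb C^{IJ}$. Each column is therefore a transversal intersection point of the variety with the column span. Either the intersection is infinite, or Bézout's theorem supplies a further point. □

Thus even a one-parameter family has the same threshold as the unstructured model, as soon as it spans $\mathbb C^{IJ}$.

## IV. APPLICATIONS TO DOA ESTIMATION WITH A VECTOR SENSOR ARRAY

### A. The Case of Noncoherent Signals and Unknown Positions

Here $\mathbf S$ has full column rank and, as in [2], the competitors are all CP decompositions of (2).

**Theorem 2:** Consider any array of $M\ge2$ sensors at distinct positions, and let $\operatorname{rank}(\mathbf S)=K$.

1. For almost all DOAs and polarizations, the CP decomposition of (2) is unique if
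$$K\le\max\{5(M-1),\,M+4\},$$
and nonunique otherwise.
2. For almost all DOAs, it is unique for *every* choice of polarizations if and only if $K\le\max\{2(M-1),\,M+1\}$.

*Proof:* The steering vectors span $\mathbb C^{6M}$, so part 1 is (4) with $I=M$ and $J=6$.

For part 2, apply (4) with $J=3$ to each half. If a combination of steering vectors is a Kronecker product, then so are both its halves. Within the stated bound, each half therefore has at most one nonzero term. A nontrivial combination must then consist of two sources of opposite circular polarizations with proportional vectors $\mathbf a$, which F2 a.s. excludes. Beyond the bound, give all sources the same circular polarization and use the converse part of (4). □

For $M\ge3$ the limit in part 1 is $5(M-1)$, so no CP uniqueness condition can certify more sources on a set of positive measure. If each sensor keeps the same $P\ge2$ of its six components, the steering vectors still span, and the limit is (4) with $I=M$ and $J=P$.

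### B. The Case of Arbitrary Signal Rank and Known Positions

Let $1\le\rho\le K$ and $\mathbf S=\mathbf G[\mathbf s_1,\dots,\mathbf s_K]$, where $\mathbf G$ is any fixed $N\times\rho$ matrix of rank $\rho$ and $\mathbf s_k\in\mathbb C^\rho$. Fully coherent signals have $\rho=1$, and noncoherent signals have $\rho=K$.

We call the sources *identifiable* if every representation of $\mathbf Y$ by at most $K$ sources on the same array has the same rank-one terms, up to order. The competing DOAs, polarizations, and signals are unrestricted.

Removing $\mathbf G$ with a left inverse leaves the data
$$\Sigma(\boldsymbol\theta)=\sum_{k=1}^K\mathbf d(z_k,p_k)\otimes\mathbf s_k,\qquad\boldsymbol\theta=(z_k,p_k,\mathbf s_k)_{k=1}^K.\tag{5}$$
The map $\Sigma$ sends $\nu=2K(\rho+2)$ real parameters to $12M\rho$ real observations. Let $\mathcal T(\boldsymbol\theta)$ be the image of its differential, which is a real subspace.

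**Lemma 2:** Suppose that $K(\rho+2)<6M\rho$. Then a.s. $\dim_{\mathbb R}\mathcal T=\nu$ and, for each $k$, the vectors $j\,\partial_\xi\mathbf d_k\otimes\mathbf s_k$ and $j\,\partial_\eta\mathbf d_k\otimes\mathbf s_k$ are independent over $\mathbb R$ modulo $\mathcal T$.

*Proof:* See Appendix C. □

The first assertion gives local uniqueness. The two additional vectors will make it global.

**Theorem 3:** Consider any array of $M\ge1$ sensors at distinct known positions, and let $1\le\rho\le K$.

1. If $K(\rho+2)<6M\rho$, the sources are identifiable for almost all $\boldsymbol\theta$.
2. If $K(\rho+2)>6M\rho$, then for almost all $\boldsymbol\theta$ a continuum of different DOA sets fits the data exactly.
3. If $\rho=K=6M-2$, the DOAs are ambiguous on a nonempty open set of parameters.

*Proof:* See Appendix D. □

The largest number of noncoherent sources that are a.s. identifiable is therefore $6M-3$. For fully coherent sources, $2M-1$ are a.s. identifiable and $2M+1$ are not.

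For example, with four sensors the conditions of [2] certify at most 8 noncoherent or 3 fully coherent sources. Almost surely, any four sensors identify 15 noncoherent sources when their positions are unknown. When the positions are known, they identify 21 noncoherent or 7 fully coherent sources.

Massarenti and Mella [17] also pass from local to global uniqueness. Their theorem concerns algebraic varieties with nondegenerate Gauss map and needs room for one more term. Here the model is real and transcendental, and Theorem 3 needs only two spare real dimensions.

## V. CONCLUSION

Analytic structure in two loading matrices does not lower the generic threshold of CP with a full column rank third factor, provided that the structured products span the whole space. For $M\ge3$ vector sensors, this fixes the almost-sure limit of the CP approach at $5(M-1)$ noncoherent sources. Knowing the positions raises the limit to $6M-3$, and for generic signals of any rank the strict parameter count suffices.

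The equality case $K(\rho+2)=6M\rho$ with $\rho<K$, which includes $2M$ fully coherent sources, is not decided here. Sensitivity to noise and special coherence patterns, such as several separate multipath groups, are also not addressed.

## APPENDIX A
## PROOF OF LEMMA 1

All dimensions in this proof are real Hausdorff dimensions. Near each point of the domain, some real-linear map $\pi$ onto $\mathbb R^{2(n+e)}$ makes $\pi\circ\Phi$ a submersion. In suitable local coordinates, $\Phi^{-1}(\mathcal Y)$ is then contained in $\pi(\mathcal Y)\times\mathbb R^{nl-2e}$. Hence $\dim\Phi^{-1}(\mathcal Y)\le nl$.

By scale invariance, $\Phi^{-1}(\mathcal Y)$ is the product of its slice $c_1=1$ with $\mathbb C\setminus\{0\}$. The slice has dimension at most $nl-2$, so its projection onto $G\subset\mathbb R^{nl}$ is null. □

## APPENDIX B
## PROOF OF THEOREM 1

There are finitely many supports. It therefore suffices to treat $\sum_{k=1}^nc_k\mathbf x(\theta_k)$ for a fixed $n$ with $2\le n\le K$ and all $c_k\ne0$.

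Suppose first that $n\le I+J-2$. As a matrix, the combination is $\mathbf A_n\operatorname{diag}(\mathbf c)\mathbf B_n^T$, where the subscript selects the first $n$ columns. By F2 and Sylvester's inequality, a.s. and for all such $\mathbf c$, its rank is at least
$$\min(I,n)+\min(J,n)-n\ge2.$$
It is thus not a Kronecker product.

Now suppose that $n\ge I+J-1$. Then $e\le n\le\delta-e$, because the cone of all Kronecker products has dimension $I+J-1$. Extend $\mathbf x$ holomorphically to a connected neighborhood $\tilde\Omega\subset\mathbb C^l$ of $\Omega$. Let $\mathcal E(\theta)$ be the span of $\mathbf x(\theta)$ and its first partial derivatives. As in Terracini's lemma, the image of the differential of $\Phi$ is $\sum_k\mathcal E(\theta_k)$, whatever the nonzero $c_k$.

We next use the growth argument of Palatini's lemma. If $\mathcal L\subset\mathcal W$ has codimension at least two, then some $\mathcal E(\theta)$ adds at least two dimensions to it. Otherwise, modulo $\mathcal L$, every derivative of $\mathbf x$ would be proportional to $\mathbf x$ wherever the latter is nonzero. The values of $\mathbf x$ modulo $\mathcal L$ would then lie on one line, although they span $\mathcal W/\mathcal L$. A subspace of codimension one is completed by one value of $\mathbf x$. Consequently
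$$\dim_{\mathbb C}\sum_{k=1}^n\mathcal E(\theta_k)\ge\min(2n,\delta)\ge n+e$$
at some point, and hence on an open subset of $\tilde\Omega^n$ of full measure. By Lemma 1, the exceptional set is null in $\tilde\Omega^n$.

It remains to return to real parameters. By Chevalley's theorem, the tuples in $\mathcal W^n$ having a combination in $\mathcal Y$ with all coefficients nonzero form a finite union of sets
$$\{f_1=\dots=f_s=0,\ g\ne0\},$$
where the $f_i$ and $g$ are polynomials. Pull one such set back to $\tilde\Omega^n$. If $g$ pulls back to zero, the preimage is empty. Otherwise some $f_i$ has a nonzero pullback, since the preimage would have full measure if none did. That holomorphic function does not vanish identically on $\Omega^n$, so its real zero set is null by F1. □

## APPENDIX C
## PROOF OF LEMMA 2

We assign each source a *type* $i\in\{0,1,2,3\}$ and $2\rho+2i$ *columns*, regarded as real vectors:

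- Type 0 has the derivatives of $\mathbf d\otimes\mathbf s$ with respect to the real and imaginary parts of $\mathbf s$.
- Type 1 adds the derivatives with respect to $\operatorname{Re}p$ and $\operatorname{Im}p$.
- Type 2 further adds $\partial_\xi\mathbf d\otimes\mathbf s$ and $\partial_\eta\mathbf d\otimes\mathbf s$.
- Type 3 further adds $j$ times these last two vectors.

By symmetry, Lemma 2 says that one source of type 3 and $K-1$ sources of type 2 have a.s. independent columns. We need two further lemmas.

**Lemma 3:** For a single sensor at the origin, the $12\rho$ columns of each of the following lists of types a.s. form a real basis:
$$\rho=1:\quad(0,0,0,0,0,0),\ \ (3,0,0),\ \ (2,2),\ \ (2,1,0),\ \ (2,0,0,0);$$
$$\rho=2:\quad(0,0,0,0,0,0),\ \ (2,2,0,0),\ \ (2,2,2).$$

*Proof:* By F1, one example for each list is enough. For distinct nodes, both $\{\mathbf v(z_1),\mathbf v(z_2),\mathbf v(z_3)\}$ and $\{\mathbf v(z_1),\mathbf v'(z_1),\mathbf v(z_2)\}$ are bases of $\mathbb C^3$.

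Let $\rho=1$. Conjugating the lower half of the output is a real-linear isomorphism. It turns a source into $\mathbf v(z)\otimes\mathbf f$ with $\mathbf f=[ps,\bar s]^T$. When $ps\neq0$, the columns of types 1, 2, and 3 span, respectively,
$$\mathbf v\otimes\mathbb C^2,\qquad \mathbf v\otimes\mathbb C^2+\mathbb C\,\mathbf v'\otimes\mathbf f,\qquad \mathbf v\otimes\mathbb C^2+\mathbf v'\otimes\mathbb C^2.$$
Two sources of type 0 with equal $z$ and different $p$ also span $\mathbf v\otimes\mathbb C^2$. This settles the first two lists.

For $(2,2)$, take $\mathbf f_1,\mathbf f_2$ independent. The span then contains $\mathbb C^3\otimes\mathbf f_1$ and $\mathbb C^3\otimes\mathbf f_2$. For $(2,1,0)$, take $p_1\ne0=p_3$. The third source spans $\mathbb C\,\mathbf v(z_3)\otimes[0,1]^T$, which complements the span of the other two. Replacing the source of type 1 by a pair of type 0 gives $(2,0,0,0)$.

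Let $\rho=2$. The first list splits by snapshot. So does $(2,2,0,0)$ when $\mathbf s_1=[1,0]^T$ and $\mathbf s_2=[0,1]^T$, giving two copies of $(2,0,0,0)$. For $(2,2,2)$, take
$$(z_k)=(0,1,-1),\quad(p_k)=(0,1,1),\quad\mathbf s_1=[1,j]^T,\quad\mathbf s_2=[1,0]^T,\quad\mathbf s_3=[0,1]^T.$$
Let $L_1,L_2,L_3$ be the Lagrange polynomials of these nodes. In the basis $\{\mathbf v(z_l)\}$, a kernel vector $(\dot z_k,\dot p_k,\dot{\mathbf s}_k)$ satisfies, for each $l$,
$$\dot p_l\mathbf s_l+p_l\dot{\mathbf s}_l+\sum_kL_l'(z_k)\,p_k\dot z_k\mathbf s_k=\mathbf 0,\qquad\dot{\mathbf s}_l+\sum_kL_l'(z_k)\,\overline{\dot z_k}\,\mathbf s_k=\mathbf 0.$$
Eliminating $\dot{\mathbf s}_l$ and taking the determinant with $\mathbf s_l$ gives
$$\sum_{k\ne l}L_l'(z_k)\det[\mathbf s_l,\mathbf s_k]\,\big(p_k\dot z_k-p_l\overline{\dot z_k}\big)=0.$$
For $l=1,2,3$ these equations read
$$\dot z_3=-j\dot z_2,\qquad\overline{\dot z_1}=-2\operatorname{Im}\dot z_3,\qquad\overline{\dot z_1}=-2j\operatorname{Im}\dot z_2.$$
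The last two force $\dot z_1=0$ and make $\dot z_2,\dot z_3$ real. The first then gives $\dot z_2=\dot z_3=0$. Hence all $\dot{\mathbf s}_l$ and $\dot p_l$ vanish as well. □

**Lemma 4:** Suppose that the sources can be divided into $M$ groups, each forming a list of Lemma 3 for the same $\rho$. Then, for any $M$ distinct positions, their $12M\rho$ columns a.s. form a real basis.

*Proof:* We isolate an extreme term of a determinant, in the spirit of [18].

Vectors $\mathbf y_i$ are independent over $\mathbb R$ exactly when the doubled vectors $(\mathbf y_i,\bar{\mathbf y}_i)$ are independent over $\mathbb C$. Replace $\bar z,\bar p,\bar{\mathbf s}$ by independent variables $w,\tilde p,\tilde{\mathbf s}$. At sensor $m$, a source then has $6\rho$ *direct* rows and $6\rho$ *conjugate* rows, namely
$$e^{j\mathbf r_m^T\mathbf u(z,w)}\,\mathbf b(z,w,p)\otimes\mathbf s,\qquad e^{-j\mathbf r_m^T\mathbf u(z,w)}\,\mathbf b(w,z,\tilde p)\otimes\tilde{\mathbf s}.$$
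After constant column operations, its doubled columns are the derivatives with respect to $\mathbf s,\tilde{\mathbf s}$ and, according to its type, $p,\tilde p,z,w$. For type 3, the direct and conjugate parts of the $z$ and $w$ derivatives are four separate columns. By F1, it suffices to show that the resulting determinant $\Delta$ is not identically zero.

Take the Laplace expansion of $\Delta$ along the $M$ groups. Each term assigns $12\rho$ rows to each group. Multiplying all the vectors $\mathbf s_k$ of a group of $n$ sources by $\lambda$ multiplies its minor by $\lambda^{h-n\rho}$, where $h$ is its number of direct rows. So if $\Delta\equiv0$, the terms with $h=6\rho$ in every group sum to zero on their own.

Label the direct rows of sensor $m$ by $\mathbf r_m$ and its conjugate rows by $-\mathbf r_m$. Let $\boldsymbol\sigma_g$ be the sum of the labels assigned to group $g$. Every exponential $\exp(j\sum_k\boldsymbol\chi_k^T\mathbf u_k)$ occurring in the term satisfies $\sum_{k\in g}\boldsymbol\chi_k=\boldsymbol\sigma_g$, and its coefficient is rational. By F3, terms with different $(\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_M)$ cannot cancel.

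Choose a linear form $\ell$ and number the sensors so that $\ell(\mathbf r_1)>\dots>\ell(\mathbf r_M)$. Among the retained terms, exactly one maximizes $(\ell(\boldsymbol\sigma_1),\dots,\ell(\boldsymbol\sigma_M))$ lexicographically. It gives group $g$ the direct rows of sensor $g$ and the conjugate rows of sensor $M+1-g$.

In each minor of this term, absorb the two exponentials of every source into $\mathbf s$ and $\tilde{\mathbf s}$. This substitution is invertible because these variables are independent. The derivatives of the exponentials only add combinations of the $\mathbf s$ and $\tilde{\mathbf s}$ columns to other columns. The minor is therefore a nonzero factor times the single-sensor determinant of Lemma 3. The extreme term does not vanish, so $\Delta\not\equiv0$. □

*Proof of Lemma 2:* Put $q=6M-K$. The hypothesis reads $2K<\rho q$, and $\rho\le K$ gives $q\ge3$. Consider $K$ sources, of which $n$ are *active* and the others have type 0. We claim that their columns are a.s. independent in the following three cases.

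*a) One snapshot, active sources of type 2, and $2n\le q$.* Add sources of type 0 until there are $12M$ columns. Form lists $(2,2)$, one list $(2,0,0,0)$ if $n$ is odd, and lists of six zeros. Lemma 4 applies.

*b) One snapshot, one active source of type 3, the other active sources of type 2, and $2n+1\le q$.* After the same padding there are $6M-3n-1$ sources of type 0. This number is nonnegative and congruent to 2 modulo 3, so it is at least 2. Form one list $(3,0,0)$ and group the rest as in a).

*c) Two snapshots, active sources of type 2, and $n\le q$.* Raising a type only adds columns. If $K\le3M$, enlarge the collection to $M$ lists $(2,2,2)$. Otherwise $3\le q<3M<K$, and we raise types until $n=q$. Write $q$ as a sum of $\lceil q/3\rceil\le M$ parts equal to 2 or 3. Use the corresponding lists $(2,2,0,0)$ and $(2,2,2)$, and complete with lists of six zeros.

For general $\rho$ we split the snapshots into blocks, as is usual for Segre products [19]. Take one block of kind b), $\lfloor(\rho-1)/2\rfloor$ blocks of kind c), and one block of kind a) if $\rho$ is even. Together they admit $\lfloor(\rho q-1)/2\rfloor\ge K$ active sources.

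Assign each source to one block, with the source of type 3 in block b), and let $\mathbf s_k$ vanish outside its block. The full matrix of columns becomes block diagonal. In each block, the assigned sources are active and all others have type 0. The columns are thus independent at some point, and F1 completes the proof. □

## APPENDIX D
## PROOF OF THEOREM 3

It suffices to study (5). A second representation of (5) gives one of $\mathbf Y$. Conversely, uniqueness for (5) determines the steering vectors, and their independence then determines the signals.

### Part 1

Here $K\le6M-3$, because $q=6M-K\ge3$. The case $K=1$ is immediate, so let $K\ge2$. We first show that the following properties hold a.s.

*P1) The $\mathbf d_k$ are independent, and their span contains no steering vectors other than their multiples.*

Independence is F2. A combination of two of them with nonzero coefficients is not a steering vector. To see this, look at the lower half at one sensor, where any three distinct vectors $\mathbf v(\bar z)$ are independent. For $3\le n\le K$ terms, apply Lemma 1 to $\mathcal Y=\bigcup_z\mathcal U(z)$, which has real dimension at most 6. The image of the differential contains $\sum_{k\le n}\mathcal U(z_k)$. By (3), its real dimension is at least $2\min(2n,6M)\ge2(n+3)$, as required.

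*P2) If $\rho\ge2$, then $\partial_p\mathbf d_k\otimes\mathbb C^\rho\not\subset\mathcal T$ for every $k$.*

Otherwise, by F1 and symmetry, the inclusion holds a.s. for all $k$. Then $\mathcal T$ contains $\big(\sum_k\mathcal U(z_k)\big)\otimes\mathbb C^\rho$. Since $\mathcal T$ is a proper subspace, (3) gives $4K\rho\le\nu=2K(\rho+2)$. Hence $\rho=2$ and the two spaces coincide. This makes $\mathcal T$ a complex subspace, contrary to Lemma 2.

*P3) If $\rho=1$, the sum of the $\mathcal U(z_k)$ is direct, and the span of the vectors $\mathbf a(\mathbf u_k)\otimes\mathbf v(\bar z_k)$ contains no such vector with another direction.*

Here $2\le K\le2M-1$, so $M\ge2$. Directness follows from (3). For the second assertion, apply Theorem 1 with $\delta=3M$ to the cone
$$\{\mathbf a\otimes\mathbf y:\ \mathbf a\in\mathbb C^M,\ \mathbf y\in\mathbb C^3,\ y_1y_3=y_2^2\}.$$
Its dimension is $e=M+1$, so $\delta-e=2M-1\ge K$.

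Let $O$ be the open set of full measure on which the conclusions of Lemma 2 and P2 hold. On $O$, the map $\Sigma$ is an immersion and all $\mathbf s_k$ are nonzero. Call a point of $O$ *good* if it also satisfies P1 and P3.

*Reduction to good competitors.* Consider the data that have a representation with fewer than $K$ nonzero terms, or with a source outside the chart (1), or with parameters that are not good. They form a set of $\nu$-dimensional Hausdorff measure zero, being smooth images of null or lower-dimensional sets. Since $\Sigma$ is an immersion on $O$, the preimage of this set is null. We discard it.

*Moving a competitor.* Cover $O$ by countably many open sets $O_i\subset O$ on which $\Sigma$ is an embedding, with $\Sigma(O_i)$ the zero set of an analytic map $F_i$ on an open set $N_i$. On each component of $\Sigma^{-1}(N_i)$, the map $F_i\circ\Sigma$ either vanishes identically or has a null zero set. We discard these null sets too.

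Let $\boldsymbol\theta$ be a remaining point, and suppose that $\Sigma(\boldsymbol\theta')=\Sigma(\boldsymbol\theta)$. Both points are good, and $\boldsymbol\theta'$ lies in some $O_i$. By construction, $H=(\Sigma|_{O_i})^{-1}\circ\Sigma$ is defined and analytic on a neighborhood of $\boldsymbol\theta$. Differentiating $\Sigma\circ H=\Sigma$ and comparing dimensions shows that $\mathcal T\circ H=\mathcal T$ there.

We now use the constancy of tangent spaces along secants, the idea behind weak defectivity [11], [13]. Let $\boldsymbol\theta(\mathbf t)$ result from multiplying each $\mathbf s_k$ by a real number $t_k$ near 1. This does not change $\mathcal T$. The sources of $\boldsymbol\theta'(\mathbf t)=H(\boldsymbol\theta(\mathbf t))$ therefore satisfy
$$\mathbf d'_l(\mathbf t)\otimes\mathbb C^\rho\subset\mathcal T$$
with a fixed space $\mathcal T$. Differentiation in any direction of $\mathbf t$ gives
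$$\big(\dot\xi'_l\,\partial_\xi\mathbf d'_l+\dot\eta'_l\,\partial_\eta\mathbf d'_l+\dot p'_l\,\partial_p\mathbf d'_l\big)\otimes\mathbb C^\rho\subset\mathcal T.\tag{6}$$
Take $j\mathbf s'_l$ as the second factor. The last summand then lies in $\mathcal T$, because $p'_l$ is a complex parameter. Lemma 2 yields $\dot\xi'_l=\dot\eta'_l=0$. Thus the competing directions do not depend on $\mathbf t$.

If $\rho\ge2$, then (6) and P2 also give $\dot p'_l=0$. Hence
$$\sum_kt_k\mathbf d_k\otimes\mathbf s_k\in\operatorname{span}(\mathbf d'_1,\dots,\mathbf d'_K)\otimes\mathbb C^\rho$$
for all $\mathbf t$ near $(1,\dots,1)$, with a fixed right-hand side. Every $\mathbf d_k$ therefore lies in the span of the $\mathbf d'_l$. By P1, the two representations have the same terms.

If $\rho=1$, the same reasoning gives $\mathbf d_k\in\sum_l\mathcal U(z'_l)$. Taking lower halves and using P3 for $\boldsymbol\theta'$, we find that every $z_k$ is one of the $z'_l$. The $z_k$ are distinct, so the two sets of directions coincide. Since the sum is direct, the terms coincide too.

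### Part 2

We first show that the differential of $\Sigma$ with respect to $(p_k,\mathbf s_k)_{k\le K}$ alone is a.s. injective or a.s. surjective. If $K\ge6M$, it is surjective by F2.

Otherwise $q=6M-K\ge1$. Take each $\mathbf s_k$ to be a coordinate vector. A snapshot that receives $n$ sources has $K+n$ complex columns, and their rank is a.s. $\min(K+n,6M)$ by (3) and F2. If $K\le\rho q$, we can arrange $n\le q$ in every snapshot, which gives injectivity. If $K\ge\rho q$, we can arrange $n\ge q$ in every snapshot, which gives surjectivity. F1 extends either conclusion to almost all parameters.

In the surjective case, the implicit function theorem shows that all nearby DOA sets fit the data. In the injective case, recall that $\nu>12M\rho$. Near almost every point, the fiber of $\Sigma$ is a manifold of positive dimension by the constant rank theorem. By injectivity, each of its nonzero tangent vectors changes some DOA.

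### Part 3

Let $n=6M-4$. Choose steering vectors $\mathbf d_0,\dots,\mathbf d_n$ with distinct directions, and put $\mathcal L=\operatorname{span}(\mathbf d_1,\dots,\mathbf d_n)$ and $\mathcal V_0=\mathcal L+\mathbb C\mathbf d_0$. Let $\mathcal T_0$ be the real span of the type 2 columns of source 0, with $\rho=1$ and $s=1$. Almost every choice has the following properties:

- (i) $\mathcal T_0+\mathcal U(z_n)+\mathcal L=\mathbb C^{6M}$.
- (ii) The vectors $\partial_p\mathbf d_n,\partial_\xi\mathbf d_n,\partial_\eta\mathbf d_n$ give a complex basis of $\mathbb C^{6M}/\mathcal V_0$.
- (iii) $\mathcal L\oplus\mathcal U(z')\oplus\mathcal U(z'')=\mathbb C^{6M}$ for almost all $(z',z'')$.

Properties (i) and (ii) follow from Lemma 4, using $(2,1,0)$ or $(3,0,0)$ together with $M-1$ lists of six zeros. A common scaling of the amplitudes allows $s=1$. Property (iii) follows from (3), F2, and Fubini's theorem.

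Take $z'=z_n+\varepsilon$ and $z''=z_n+j\varepsilon$ with $\varepsilon$ real. As $\varepsilon\to0$, the images of $\mathcal U(z')$ and $\mathcal U(z'')$ in the quotient (ii) tend to the planes
$$\operatorname{span}(\partial_p\mathbf d_n,\partial_\xi\mathbf d_n)\quad\text{and}\quad\operatorname{span}(\partial_p\mathbf d_n,\partial_\eta\mathbf d_n).$$
For small $\varepsilon\ne0$ the images therefore meet in a line. The preimage $\mathcal V$ of this line has dimension $K$ and tends to $\mathcal V_0+\mathcal U(z_n)$. By (i),
$$\mathcal T_0+\mathcal V=\mathbb C^{6M}\tag{7}$$
for small $\varepsilon$. This persists after a small perturbation of $(z',z'')$, so we may also assume the direct sum in (iii) and $z',z''\ne z_0$.

Lift a nonzero vector of the line to $\mathbf d'\in\mathcal U(z')$ and to $\mathbf d''\in\mathcal U(z'')$. By (iii), the $K$ steering vectors $\mathbf d_1,\dots,\mathbf d_n,\mathbf d',\mathbf d''$ form a basis of $\mathcal V$. This space also contains $\mathbf d_0$, whose direction differs from all of theirs.

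By (7) and the implicit function theorem, the span of any nearby $K$ steering vectors contains a steering vector near $\mathbf d_0$. Exchanging it for a suitable member of the basis preserves the span. Whatever the signals, this gives a second representation of the data with a different set of DOAs. □
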